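\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hm}{\mathcal{H}_{\mathrm{mp}}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Checker}{\textsc{layer-check}}
\DeclareMathOperator{\VC}{VC}

\title{Learning Monophonic Halfspaces in Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a monophonic halfspace of a graph, that is, a vertex set that is closed under induced paths and whose complement is closed too. Bressan, Esposito, and Thiessen (2024) proved that these concepts are PAC learnable in polynomial time from a near-optimal number of samples. The hard part is to find a halfspace consistent with the sample. We give a short and elementary proof of their theorem. A halfspace splits the graph into four layers, which are subject only to conditions on pairs of vertices. Once one cut edge is known, every vertex has just two possible layers, so the conditions form an instance of $2$-satisfiability. Unlike the earlier proofs, the argument uses neither convex hulls nor shadows. The resulting algorithm runs in time $\scO(n^3)$ on $n$-vertex graphs.
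\end{abstract}

\section{Introduction}

We consider the task of classifying the vertices of a known connected graph $G=(V,E)$ from labeled examples, when both classes are convex. The convexity in question is the one given by induced paths. Call $X\subseteq V$ \emph{monophonically convex} (m-convex) if every induced path with both ends in $X$ stays in $X$. Call $H\subseteq V$ a \emph{monophonic halfspace} (m-halfspace) if $H$ and $\overline H=V\setminus H$ are both m-convex.

The main theorem of \citet{BET24} says that m-halfspaces are PAC learnable in time polynomial in $n=|V|$, with a number of samples linear in the clique number $\omega(G)$. It rests on a polynomial-time \emph{consistency checker}: an algorithm that finds an m-halfspace agreeing with a labeled sample whenever there is one. It is not evident that such an algorithm should exist. The number of m-halfspaces can be exponential, and with shortest paths in place of induced paths the problem is NP-complete \citep{SHW23}. The obstacle is that convexity constrains three vertices at a time: if two vertices are in $H$, then so is a third. The known checkers get down to constraints on two vertices by computing convex hulls and analyzing the part of the graph that remains undecided.

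\subsection*{Our Contributions}

\begin{enumerate}
\item We give a consistency checker with a proof of about one page (Theorem~\ref{thm:check}). The point is a change of variables. Besides the side of the cut on which a vertex lies, we record whether it touches the cut. This gives four \emph{layers}, in terms of which convexity constrains only pairs of vertices. A single cut edge then rules out two of the four layers at every vertex, by adjacency alone. What remains is 2-SAT, and the total time is $\scO(n^3)$.

\item We deduce the realizable PAC theorem of \citet{BET24} at full strength (Theorem~\ref{thm:pac}). The required bound $\scO(\omega(G))$ on the VC dimension is read off the same four layers, without Radon numbers.
\end{enumerate}

No result on graph convexity is assumed. The only outside ingredients are the linear-time algorithm for 2-SAT and the classical sample bound for consistent learners.

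\paragraph{Organization of the manuscript.}
Section~\ref{sec:related} compares the proof with earlier ones and credits the ideas it borrows. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:supervised} states the results. Section~\ref{sec:structure} gives the two lemmas on layers and Section~\ref{sec:checker} gives the checker. Complete proofs are in the appendix.

\section{Further Related Work}\label{sec:related}

Three polynomial-time checkers were found independently in 2024. \citet{BET24} guess a cut edge and write a 2-SAT formula with nine families of clauses. These are built from the triangles and $4$-cycles through the edge, from convex hulls, and from induced paths on three and four vertices; a case analysis shows that they suffice. \citet{ENV24} saturate the two sides using shadows and minimal forbidden sets, and then test an auxiliary graph for bipartiteness. \citet{Chepoi24} iterates shadows and hulls up to a fixed point, and then solves a 2-SAT instance on the remaining vertices. A slightly corrected version of this third solution, the most streamlined that we know of, is given by \citet{BCET25}; \citet{Nair26} adapts it to geodesic convexity in some graph classes. All three checkers call the convex hull algorithm of \citet{DPS10}. From these works we keep the guess of a cut edge, taken along a shortest path as by \citet{ENV24} and \citet{Chepoi24}, and the choice of 2-SAT as the target. We need no preprocessing, and no separate argument that the clauses suffice, because they restate the definition of the layers.

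That m-halfspaces are the cuts whose two borders are cliques follows from \citet{Duchet88}, and is stated and proved by \citet{BET24}. Our Lemma~\ref{lem:layers} rephrases this fact, and we prove it by essentially the same short argument.

The rephrasing exhibits consistency checking as a \emph{list matrix partition} problem with four parts, in the sense of \citet{FHKM03}; see \citet{CEHS08} for the complexity of four-part problems in general. Guessing a vertex of a part in order to shorten all lists, and solving lists of size two by 2-SAT, are standard techniques there and appear in \citet{FHKM03}. Lemma~\ref{lem:two} is an instance of the first technique, which we prove directly. What we add is the observation that these techniques apply to m-halfspaces and replace all the convexity machinery. To our knowledge this has not been noted before.

As for sample complexity, \citet{BET24} bound the VC dimension by $\max\{\omega(G),3\}$ through the theorem of \citet{Duchet88} on Radon numbers. Our direct argument loses a constant factor, which does not affect the PAC theorem. It is modeled on the bound of \citet{Kleinberg04} for cuts with few edges, and on the depth-first linearization of a graph used by \citet{HLP08}. \citet{BCET25} obtain further results that we do not address, among them polynomial-time empirical risk minimization and a learner that avoids the factor $\log(1/\varepsilon)$.

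\section{Preliminaries}\label{sec:prelim}

As in \citet{BET24}, the graph $G=(V,E)$ is finite, simple, undirected, and connected.\footnote{For disconnected graphs, their convention is that m-convex sets must also induce connected subgraphs. There are then no m-halfspaces except when $G$ has exactly two components, in which case these are the only two, and both theorems are trivial.} We write $N[x]$ for the set consisting of $x$ and its neighbors, and $\Hm(G)$ for the class of m-halfspaces, which includes $\emptyset$ and $V$. A path is \emph{induced} if no edge joins two of its nonconsecutive vertices. In particular, a shortest path in any induced subgraph $G[X]$ is an induced path of $G$. The \emph{border} $\Gamma(X)$ of $X\subseteq V$ consists of the vertices of $X$ that are adjacent to some vertex outside $X$. A \emph{cut edge} of $X$ is an edge with exactly one end in $X$.

A \emph{labeled sample} $(S,y)$ is a set $S\subseteq V$ with a map $y\colon S\to\{0,1\}$; repeated examples are discarded as they are read. A set $H$ is \emph{consistent} with $(S,y)$ if $H\cap S=y^{-1}(1)$. A class $\mathcal H\subseteq 2^V$ \emph{shatters} $S$ if every labeling of $S$ is consistent with some member of $\mathcal H$, and $\VC(\mathcal H)$ is the largest size of a shattered set. We use two classical facts.

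\begin{description}
\item[(F1)] \citep{APT79}. Given a conjunction of clauses with at most two literals each, one can find a satisfying assignment, or decide that there is none, in time linear in the number of variables and clauses.

\item[(F2)] \citep[Theorem~2.1]{BEHW89}. Let $\mathcal H\subseteq 2^V$ have VC dimension at most $d$, let $H^*\in\mathcal H$, let $D$ be a distribution on $V$, and let $\varepsilon,\delta\in(0,1)$. Draw at least
$\max\bigl\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8d}\varepsilon\log_2\frac{13}\varepsilon\bigr\}$
independent points from $D$ and label them by $H^*$. With probability at least $1-\delta$, every $H\in\mathcal H$ consistent with this sample satisfies $D(H\mathbin{\triangle}H^*)\le\varepsilon$.
\end{description}

\section{Supervised Learning}\label{sec:supervised}

In the realizable setting the learner receives $G$, together with independent examples drawn from an unknown distribution $D$ on $V$ and labeled by an unknown $H^*\in\Hm(G)$. It \emph{$(\varepsilon,\delta)$-PAC learns} $\Hm(G)$ if, for all $D$ and $H^*$, with probability at least $1-\delta$ it outputs an $H\in\Hm(G)$ with $D(H\mathbin{\triangle}H^*)\le\varepsilon$. Running times are functions of $n$ and exclude the single pass that reads the examples. As usual, logarithms inside $\scO(\cdot)$ are taken to be at least $1$. The following is the main theorem of \citet{BET24}, with $\scO(n^3)$ in place of $\mathrm{poly}(n)$.

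\begin{theorem}[Realizable PAC learning in cubic time]\label{thm:pac}
There is an algorithm that, for all $G$ and all $\varepsilon,\delta\in(0,1)$, $(\varepsilon,\delta)$-PAC learns $\Hm(G)$ in the realizable setting from
$\scO\bigl(\frac{\omega(G)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\bigr)$
labeled examples in time $\scO(n^3)$.
\end{theorem}

The learner returns any consistent m-halfspace. Its sample complexity comes from (F2) and the next bound; see Appendix~\ref{apx:supervised}.

\begin{proposition}\label{prop:vc}
$\VC(\Hm(G))<4\,\omega(G)$.
\end{proposition}

\subsection{Polynomial-Time Consistency Checking}

The running time in Theorem~\ref{thm:pac} is that of the checker.

\begin{theorem}[Consistency checking in cubic time]\label{thm:check}
Given $G$ and any labeled sample $(S,y)$, \Checker\ (Algorithm~\ref{alg:check}) outputs an m-halfspace consistent with $(S,y)$ if there is one, and otherwise reports that there is none. It runs in time $\scO(n^3)$.
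\end{theorem}

Like the earlier checkers, it settles the two-part case of the partition problem of \citet{GGSS20}.

\begin{corollary}\label{cor:partition}
Whether $V$ can be partitioned into two nonempty m-convex sets is decidable in time $\scO(n^3)$.
\end{corollary}

\section{Structural Lemmas regarding Layerings}\label{sec:structure}

Picture four layers in a row. No edge may skip a layer, and each of the two middle layers must be a clique. Layers may be empty.

\begin{definition}
A \emph{layering} of $G$ is a map $c\colon V\to\{1,2,3,4\}$ such that, for all distinct $x,z\in V$:
\begin{description}
\item[(L1)] if $x$ and $z$ are adjacent, then $|c(x)-c(z)|\le1$;
\item[(L2)] if $c(x)=c(z)\in\{2,3\}$, then $x$ and $z$ are adjacent.
\end{description}
\end{definition}

For a map $c\colon V\to\{1,2,3,4\}$, let $H_c=\{x\in V: c(x)\le2\}$. In the other direction, for $H\subseteq V$ let $c_H$ take the values $1,2,3,4$, respectively, on
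\[
H\setminus\Gamma(H),\qquad \Gamma(H),\qquad \Gamma(\overline H),\qquad \overline H\setminus\Gamma(\overline H).
\]
The first lemma lets us search for a layering instead of an m-halfspace.

\begin{lemma}\label{lem:layers}
\textup{(i)} If $H\in\Hm(G)$, then $c_H$ is a layering. \textup{(ii)} If $c$ is a layering, then $H_c\in\Hm(G)$.
\end{lemma}

The second lemma says that a vertex of layer $2$ tells the two even layers apart, and a vertex of layer $3$ tells the two odd layers apart. Given $u,v\in V$, define
\begin{equation}\label{eq:lists}
\ell_0(x)=\begin{cases}2&\text{if }x\in N[u],\\4&\text{otherwise,}\end{cases}
\qquad\qquad
\ell_1(x)=\begin{cases}3&\text{if }x\in N[v],\\1&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:two}
If $c$ is a layering with $c(u)=2$ and $c(v)=3$, then $c(x)\in\{\ell_0(x),\ell_1(x)\}$ for every $x\in V$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{apx:lemmas}.

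\section{A Cubic-Time Consistency Checker}\label{sec:checker}

By Lemma~\ref{lem:two}, once $u$ and $v$ are guessed the only unknown at a vertex $x$ is the \emph{parity} of its layer. We take this parity $p_x\in\{0,1\}$ as the boolean variable of $x$, in place of its membership in $H$. An assignment $p\in\{0,1\}^V$ stands for the map $c^p(x)=\ell_{p_x}(x)$, with $\ell_0,\ell_1$ as in~\eqref{eq:lists}.

\paragraph{Constructing $\varphi_{uv}$.}
The formula forbids each way of violating (L1), (L2), or a label. It consists of:
\begin{itemize}
\item the clause $(p_x\ne a)\vee(p_z\ne b)$, for all distinct $x,z\in V$ and all $a,b\in\{0,1\}$ such that putting $x$ in layer $\ell_a(x)$ and $z$ in layer $\ell_b(z)$ violates (L1) or (L2);
\item the clause $(p_x\ne a)$, for all $x\in S$ and $a\in\{0,1\}$ such that either $y(x)=1$ and $\ell_a(x)\ge3$, or $y(x)=0$ and $\ell_a(x)\le2$.
\end{itemize}
This is a 2-SAT formula with $n$ variables and $\scO(n^2)$ clauses. By construction,
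\begin{equation}\label{eq:meaning}
p\text{ satisfies }\varphi_{uv}
\quad\Longleftrightarrow\quad
c^p\text{ is a layering and }H_{c^p}\text{ is consistent with }(S,y).
\end{equation}
Algorithm~\ref{alg:check} tries as $(u,v)$ every edge of a path from a positive example to a negative one. Appendix~\ref{apx:checker} proves it correct.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\Checker}\label{alg:check}
\KwIn{a connected graph $G=(V,E)$ and a labeled sample $(S,y)$}
\KwOut{an m-halfspace consistent with $(S,y)$, or ``none''}
\lIf{$y^{-1}(1)=\emptyset$}{\Return $\emptyset$}
\lIf{$y^{-1}(0)=\emptyset$}{\Return $V$}
find a shortest path $x_0,\dots,x_k$ from a vertex labeled $1$ to a vertex labeled $0$\;
\For{$i=1,\dots,k$}{
  build $\varphi_{uv}$ for $(u,v)=(x_{i-1},x_i)$\;
  \lIf{$\varphi_{uv}$ has a satisfying assignment $p$}{\Return $H_{c^p}$}
}
\Return ``none''\;
\end{algorithm}

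\appendix

\section{Proofs of the Structural Lemmas}\label{apx:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
(i) Let $H\in\Hm(G)$. Every edge lies within $H$, lies within $\overline H$, or joins $\Gamma(H)$ to $\Gamma(\overline H)$. Hence $c_H$ satisfies (L1).

For (L2), suppose that distinct $x,z\in\Gamma(H)$ are nonadjacent. Each has a neighbor in $\overline H$. A shortest path between these neighbors is induced, so it stays in $\overline H$. Thus $x$ and $z$ are connected in $G[\overline H\cup\{x,z\}]$. A shortest $x$--$z$ path in this subgraph is induced in $G$ and has an inner vertex, which lies in $\overline H$. This contradicts the m-convexity of $H$. So $\Gamma(H)$ is a clique, and by symmetry so is $\Gamma(\overline H)$.

(ii) Let $c$ be a layering and $H=H_c$. By (L1), $\Gamma(H)$ is contained in layer $2$, so by (L2) it is a clique. Suppose that an induced path with both ends in $H$ has a vertex $w\notin H$. Follow the path from $w$ in each direction until it first meets $H$. The two vertices reached are distinct and lie in $\Gamma(H)$, so they are adjacent. But they are not consecutive on the path, a contradiction. Thus $H$ is m-convex. The same argument with layer $3$ shows that $\overline H$ is m-convex.
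\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Since $c(u)=2$, the set $N[u]$ contains layer $2$ by (L2) and is disjoint from layer $4$ by (L1). So $c(x)=\ell_0(x)$ whenever $c(x)$ is even. Likewise, since $c(v)=3$, the set $N[v]$ contains layer $3$ and is disjoint from layer $1$. So $c(x)=\ell_1(x)$ whenever $c(x)$ is odd.
\end{proof}

\section{Missing Details for Section~\ref{sec:checker}}\label{apx:checker}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
If one of the two labels does not occur, the algorithm returns $\emptyset$ or $V$, which is then a consistent m-halfspace. So assume that both labels occur.

By~\eqref{eq:meaning} and Lemma~\ref{lem:layers}(ii), any set returned in the loop is a consistent m-halfspace.

Conversely, suppose that some $H\in\Hm(G)$ is consistent with $(S,y)$. Then $x_0\in H$ and $x_k\notin H$, so for some $i$ the pair $(u,v)=(x_{i-1},x_i)$ has $u\in H$ and $v\notin H$. As $u$ and $v$ are adjacent, $c_H(u)=2$ and $c_H(v)=3$. By Lemma~\ref{lem:layers}(i) the map $c_H$ is a layering, so by Lemma~\ref{lem:two} it equals $c^p$ for some $p\in\{0,1\}^V$. Since $H_{c^p}=H$, this $p$ satisfies $\varphi_{uv}$ by~\eqref{eq:meaning}. The algorithm therefore returns a set in iteration $i$ at the latest.

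The path and the adjacency matrix of $G$ are computed in time $\scO(n^2)$. Each of the $k<n$ formulas is built in time $\scO(n^2)$, and solved in time $\scO(n^2)$ by (F1). The total is $\scO(kn^2)$, which is $\scO(n^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partition}]
Fix a spanning tree of $G$. A partition into two nonempty m-convex sets exists if and only if, for some tree edge $\{u,v\}$, some m-halfspace contains $u$ but not $v$. The order of $u$ and $v$ is irrelevant, since $\Hm(G)$ is closed under complements. Run \Checker\ on these $n-1$ samples of size two. Each run has $k=1$ and so takes time $\scO(n^2)$.
\end{proof}

\section{Supervised Learning}\label{apx:supervised}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
Write $\omega=\omega(G)$. Fix a spanning tree $T$ and a depth-first walk around it, which visits every vertex and traverses every edge of $T$ twice. Let $H\in\Hm(G)$. By Lemma~\ref{lem:layers}(i), $\Gamma(H)\cup\Gamma(\overline H)$ is a union of two cliques, so it has at most $2\omega$ vertices. The cut edges of $H$ that belong to $T$ form a forest on these vertices, so there are at most $2\omega-1$ of them. Hence the walk passes between $H$ and $\overline H$ at most $4\omega-2$ times.

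Now take any $4\omega$ distinct vertices, order them by first visit, and label them alternately $0$ and $1$. If $H$ were consistent with these labels, the walk would pass between $H$ and $\overline H$ at least $4\omega-1$ times. So no set of $4\omega$ vertices is shattered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
The learner runs \Checker\ on its sample. The target $H^*$ is consistent with the sample, so by Theorem~\ref{thm:check} a consistent $H\in\Hm(G)$ is returned in time $\scO(n^3)$. By Proposition~\ref{prop:vc} we may apply (F2) with $d=4\omega(G)$. Thus
$\scO\bigl(\frac{\omega(G)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\bigr)$
examples suffice to ensure that $D(H\mathbin{\triangle}H^*)\le\varepsilon$ with probability at least $1-\delta$.
\end{proof}

\end{document}
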